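# Explicit Nonexpansive Formulations of Monotone and Pseudomonotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask when the solutions of a Lipschitz variational inequality in a Hilbert space are the fixed points of an explicit nonexpansive mapping. Explicit means that each value is obtained, deterministically and without coordinates, from one anchor point and finitely many operator evaluations, projections and linear combinations. For monotone operators on a bounded set we construct such a mapping. Its displacement is comparable to the natural residual $r$, and it uses $O(r^{-2})$ evaluations. On an infinite-dimensional ball, this order is optimal for such displacements. No explicit construction covers all monotone operators on a whole infinite-dimensional space, or all pseudomonotone operators on a ball of dimension at least two. However, if a dense sequence of the feasible set is supplied, finitely many evaluations suffice for every solvable continuous pseudomonotone problem.

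**Keywords** Bilevel variational inequalities · Nonexpansive mappings · Pseudomonotonicity · Halpern step · Evaluation complexity

**Mathematics Subject Classification (2020)** 47H05 · 47H09 · 65K15 · 90C60

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the metric projection onto it. For a mapping $G$, put

$$\mathrm{Sol}(C,G)=\{x\in C:\ \langle G(x),y-x\rangle\ge0\quad\forall y\in C\}.$$

Given a strongly monotone Lipschitz mapping $F$, consider the bilevel problem

$$\text{find } x^*\in \mathrm{Sol}\big(\mathrm{Sol}(C,G),F\big). \tag{1}$$

If $\mathrm{Sol}(C,G)$ is the fixed-point set of an available nonexpansive mapping, then (1) can be solved by Yamada's hybrid steepest descent method [16]. Anh [1] treated pseudomonotone Lipschitz mappings $G$ by combining the subgradient extragradient method [4] with Halpern's method [9]. He motivated this by remarking, without proof, that such a fixed-point formulation is unavailable when $G$ is not monotone.

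The projection onto a nonempty solution set is always a nonexpansive mapping with the right fixed points. So the remark has to be understood as a statement about mappings that can be evaluated. This suggests the question studied here: *can a nonexpansive mapping with fixed-point set $\mathrm{Sol}(C,G)$ be evaluated exactly from finitely many values of $G$?*

The answer is not clear even for monotone $G$. The resolvent is nonexpansive but implicit, and methods based on it use approximations [7]. For cocoercive $G$, a short projected forward step is nonexpansive. Dahlquist and Jeltsch [6] studied which Runge–Kutta steps are nonexpansive for such $G$, and proved an optimality property of repeated Euler steps. The closest negative results concern particular formulas. Sanz-Serna and Zygalakis [15, Theorem 3.2] showed that Runge's second-order step can be expansive for convex gradients. Gorbunov, Loizou and Gidel [8, Theorem 3.2] showed the same for the extragradient step and cocoercive operators. An impossibility theorem for a whole class of fixed-point formulations was proved by Ryu [13], in the different setting of resolvent splittings. We know of no answer for arbitrary adaptive methods, for either monotone or pseudomonotone Lipschitz mappings.

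We work with the *explicit schemes* of Definition 2. These are deterministic and coordinate-free, may use an anchor, and may choose their coefficients and their number of steps in an arbitrary, even discontinuous, way. Our results are as follows.

- For monotone Lipschitz $G$ and bounded $C$, an explicit nonexpansive formulation exists. It needs $O(r^{-2})$ evaluations at a point with natural residual $r>0$ (Theorem 1).
- On an infinite-dimensional ball, this order is optimal among formulations whose displacement is at least a fixed multiple of $r$ (Theorem 2).
- If $C=H$ is infinite-dimensional, the monotone Lipschitz class has no explicit nonexpansive formulation (Theorem 3). For schemes without an anchor we also find the least possible expansion, asymptotically for small displacements (Theorem 4).
- The pseudomonotone Lipschitz class has no explicit nonexpansive formulation, even on a disc in the plane (Theorem 5).
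- If the scheme is also given a dense sequence in $C$, a firmly nonexpansive formulation exists for all solvable continuous pseudomonotone problems (Theorem 6).

Thus Theorems 1 and 5 turn the remark in [1] into a separation between the two classes. Theorem 6 shows that some restriction on the scheme is needed for the remark to hold.

Section 2 contains the definitions and three lemmas. The construction is given in Section 3, and the lower bounds for monotone mappings in Section 4. Section 5 deals with pseudomonotone mappings, and Section 6 returns to problem (1).

## 2 Preliminaries

We denote by $B_s$ the closed ball of radius $s$ about the origin, and set $B=B_1$ and $t_+=\max\{t,0\}$.

**Definition 1** A mapping $G$ is *monotone* on a set if $\langle G(x)-G(y),x-y\rangle\ge0$ for all $x,y$ in that set. It is *$\sigma$-strongly monotone*, with $\sigma>0$, if the left-hand side is at least $\sigma\|x-y\|^2$. It is *pseudomonotone* if $\langle G(x),y-x\rangle\ge0$ implies $\langle G(y),y-x\rangle\ge0$.

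By restriction to segments, a mapping that is monotone near each point of $H$ is monotone. The same holds for the property of being $1$-Lipschitz.

If $G$ is $\gamma$-Lipschitz, $x^0\in C$ is the anchor and $D>0$, we may replace $C$ by $(C-x^0)/D$ and $G$ by $G(x^0+D\,\cdot)/(\gamma D)$. We therefore take the anchor to be $0\in C$ and the Lipschitz constant to be $1$. For bounded $C$ we may also assume $C\subset B$.

Let $\mathcal M$ and $\mathcal P$ be the classes of monotone and of pseudomonotone $1$-Lipschitz mappings $G:H\to H$ with $\mathrm{Sol}(C,G)\neq\emptyset$. The natural residual is

$$r_G(x)=\|x-P_C(x-G(x))\|.$$

It vanishes exactly at the solutions.

**Definition 2** An *explicit scheme* starts from a list containing only the input $x\in C$. At each step it does one of the following:

- appends a linear combination of the listed vectors;
- appends the image of a listed vector under $G$ or $P_C$;
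- stops and returns a listed vector, denoted by $T_G(x)$.

The choice, including all coefficients, is an arbitrary function of the Gram matrix of the list. The scheme is *defined on* a class if it stops for all $G$ in the class and all $x\in C$. It is a *nonexpansive formulation* of the class if, in addition, every $T_G:C\to H$ is nonexpansive with fixed-point set $\mathrm{Sol}(C,G)$.

Projections onto half-spaces built from listed vectors, Armijo searches and Halpern steps are all of this form. In particular, the subgradient extragradient step in [1] is an explicit scheme.

**Lemma 1** *Let $C=B$ or $C=H$. Suppose that the run for $G$ at $x$ evaluates $G$ at $y_1,\dots,y_N$, and put $v_i=G(y_i)$. Then*

$$y_i\in\operatorname{span}\{x,v_1,\dots,v_{i-1}\},\qquad T_G(x)\in\operatorname{span}\{x,v_1,\dots,v_N\}.$$

*If $U$ is a linear isometry from the latter span into $H$, and $G'(Uy_i)=Uv_i$ for all $i$, then $T_{G'}(Ux)=UT_G(x)$.*

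*Proof* The vector $P_C(w)$ is a multiple of $w$, with a factor depending only on $\|w\|$. This gives the first assertion. By induction, the list for $G'$ at $Ux$ is the image under $U$ of the list for $G$ at $x$, because equal Gram matrices lead to equal choices. □

**Lemma 2** *Let $K\subset C$ be nonempty, closed and convex. Suppose that $G$ vanishes on $K$, and that $G(y)$ is a positive multiple of $y-P_K(y)$ for $y\notin K$. Then $G$ is pseudomonotone and $\mathrm{Sol}(C,G)=K$.*

*Proof* The mapping $I-P_K$ is monotone, and positive factors do not affect the signs in the definition of pseudomonotonicity. For $x\in C\setminus K$ we have $\langle G(x),P_K(x)-x\rangle<0$. □

Finite data that are pairwise monotone and $1$-Lipschitz need not have an extension with both properties [14]. We therefore need a way of prescribing values. Fix a unit vector $f$ and an open set $\Omega\not\ni0$ such that membership of $y$ in $\Omega$ depends only on $\|y\|$ and $\langle f,y\rangle$. We call $G:H\to H$ *admissible* if it is monotone, has Lipschitz constant less than $1$, vanishes outside $\Omega$, and is strongly monotone near each point of $\Omega$. Such a mapping belongs to $\mathcal M$, since $G(0)=0$.

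**Lemma 3** *Let $G$ be admissible, let $y_1,\dots,y_n\in\Omega$ be distinct, and let $\sigma,\nu>0$ satisfy $\sigma^2+\nu^2<1$. There is $\delta_0>0$ with the following property. Whenever $\|d_i\|\le\delta_0$, $w_i\perp d_i$ and $\|w_i\|=\nu\|d_i\|$, there is $\widetilde G\in\mathcal M$, vanishing outside $\Omega$, such that*

$$\widetilde G(y_i)=G(y_i),\qquad \widetilde G(y_i+d_i)=G(y_i)+\sigma d_i+w_i\qquad(1\le i\le n).$$

*Proof* We use a logarithmic cut-off, in the spirit of John [10]. Choose disjoint open balls $D_i\subset\Omega$ of radius $2R$ about $y_i$ on which $G$ is $\sigma'$-strongly monotone, with $0<\sigma'\le\sigma$. Let $\ell<1$ bound both $\sqrt{\sigma^2+\nu^2}$ and the Lipschitz constant of $G$. Put

$$\epsilon=\tfrac12\min\{\sigma',1-\ell\},\qquad \chi(t)=\min\{1,\epsilon(\log (R/t))_+\},\qquad \delta_0=Re^{-1/\epsilon},$$

with $\chi(0)=1$. Define the skew operator

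$$S_i=\|d_i\|^{-2}\big(\langle d_i,\cdot\rangle w_i-\langle w_i,\cdot\rangle d_i\big),$$

with $S_i=0$ if $d_i=0$. Then $S_id_i=w_i$ and $\|S_i\|\le\nu$. Hence $A_i(y)=G(y_i)+(\sigma I+S_i)(y-y_i)$ is $\sigma$-strongly monotone and $\ell$-Lipschitz.

Set $\widetilde G=G+\chi(\|\cdot-y_i\|)(A_i-G)$ on $D_i$, and $\widetilde G=G$ elsewhere. This mapping has the required values. Let $y,y'\in D_i$ with $t=\|y-y_i\|\ge t'=\|y'-y_i\|$. Then

$$\widetilde G(y)-\widetilde G(y')=(1-\chi(t))\big(G(y)-G(y')\big)+\chi(t)\big(A_i(y)-A_i(y')\big)+\big(\chi(t)-\chi(t')\big)(A_i-G)(y').$$

The last term vanishes if $t'=0$. Otherwise its norm is at most $2\epsilon t'\log(t/t')\le2\epsilon\|y-y'\|$. Thus $\widetilde G$ is monotone and $1$-Lipschitz on $D_i$. Since it agrees with $G$ outside the closed balls of radius $R$, both properties hold locally on $H$, and hence globally. □

## 3 The Algorithm and Its Nonexpansiveness

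The algorithm runs the projection method on the resolvent problem. It stops at a time determined by the displacement, and then takes a Halpern step whose weight is proportional to the squared displacement. We assume the following.

- (H₁) $0\in C\subset B$.
- (H₂) $G$ is monotone and $1$-Lipschitz on $C$.

---

**Algorithm 1**

*Initialization.* Given $x\in C$, set $y_9=x$ and $\Lambda=10^5$.

For $j=9,10,\dots$, compute

$$y_{j+1}=P_C\Big(y_j-\frac3j\big(G(y_j)+y_j-x\big)\Big), \tag{2}$$

and define $y_t$ on $[j,j+1]$ by linear interpolation.

If $y_{10}=x$, return $T_G(x)=x$. Otherwise, stop at the first real $t\ge9$ with $t\|x-y_t\|^2=\Lambda$, and return

$$T_G(x)=\Big(1-\frac{\|x-y_t\|^2}{32}\Big)\frac{x+y_t}{2}. \tag{3}$$

---

*Remark 1* On $[j,j+1]$, the stopping condition is a polynomial equation of degree at most three, with coefficients determined by inner products. Hence Algorithm 1 is an explicit scheme. Its constants have not been optimized.

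**Theorem 1** *Under (H₁) and (H₂), Algorithm 1 stops for every $x\in C$ and defines a nonexpansive mapping $T_G:C\to C$ with*

$$\tfrac15\,r_G(x)\le\|x-T_G(x)\|\le2\,r_G(x)\qquad\forall x\in C. \tag{4}$$

*In particular, its fixed-point set is $\mathrm{Sol}(C,G)$. It evaluates $G$ once if $r_G(x)=0$, and at most $5\cdot10^5\,r_G(x)^{-2}$ times otherwise.*

*Proof* We write $y_t(x)$ for the interpolated iterates, continued for all $t\ge9$, and argue in three steps.

**Step 1** Estimates for the iterates.

Put $s=3/j\le1/3$. By (H₂), the mapping $(1-s)I-sG$ has Lipschitz constant at most

$$\sqrt{(1-s)^2+s^2}\le1-s+s^2\le1-\frac2j\le\frac{j^2}{(j+1)^2}.$$

So each step of (2) is a contraction of $C$. Its fixed point $J(x)$ is the solution of the variational inequality for $y\mapsto G(y)+y-x$, and does not depend on $j$. With $\mu=\|x-J(x)\|\le2$, we obtain $\|y_j(x)-J(x)\|\le81\mu/j^2$.

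The mapping $x\mapsto y_j(x)$ is $(1+9/j)$-Lipschitz. This is true for $j=9$, and the induction step is

$$(1-s+s^2)\Big(1+\frac9j\Big)+s\le1+\frac9{j^2}+\Big(1-\frac2j\Big)\frac9j\le1+\frac9{j+1}.$$

For $t\in[j,j+1]$ we have $t\le10j/9$. Consequently,

$$\|y_t(x)-J(x)\|\le\frac{100\mu}{t^2},\qquad \|y_t(x)-y_t(x')\|\le\Big(1+\frac{10}t\Big)\|x-x'\|. \tag{5}$$

The speed of $t\mapsto y_t(x)$ is at most $162\mu/j^2\le400/t^2$. Therefore

$$\|y_t(x)-y_{t'}(x)\|\le400\Big(\frac1t-\frac1{t'}\Big)\qquad(9\le t\le t'). \tag{6}$$

**Step 2** Termination, the number of evaluations, and (4).

Write $J=J(x)$, $p=P_C(x-G(x))$ and $r=r_G(x)$. Since $J=P_C(x-G(J))$, we have $r\le\mu+\|J-p\|\le2\mu$. Adding the projection inequalities for $J$ and $p$, and using monotonicity, gives

$$\|p-J\|^2\le\langle G(J)-G(x),p-J\rangle\le\langle G(J)-G(x),p-x\rangle\le\mu r.$$

Hence $\mu\le r+\sqrt{\mu r}\le r+(\mu+r)/2$, and so $r/2\le\mu\le3r$.

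The equality $y_{10}=x$ holds exactly when $r=0$. In that case all the iterates equal $x$. If $r>0$, the continuous function $t\|x-y_t\|^2$ starts at zero and tends to infinity, so the algorithm stops.

Let $a=\|x-y_t\|\le2$ at the stopping time. Then $t=\Lambda/a^2\ge\Lambda/4$, and (5) gives $|a-\mu|\le\mu/100$. Thus $0.49r\le a\le3.1r$, and the number of evaluations is at most $t\le5\Lambda/r^2$. By (3) and (H₁), the norm $\|x-T_G(x)\|$ differs from $a/2$ by at most $a^2/32\le a/16$. This proves (4). Also, $T_G(x)$ is a convex combination of $0$, $x$ and $y_t$, so it lies in $C$.

**Step 3** The mapping $T_G$ is nonexpansive.

Let $x\ne x'$ have stopping times $t,t'$, final points $y,y'$, and displacements $a\ge a'$. At a solution we take the stopping time to be $\infty$ and the final point to be the input. Put

$$h=\|x-x'\|,\qquad \delta=\frac{\|(x-y)-(x'-y')\|}{h},\qquad \omega=\frac{10a^2+800a\delta}{\Lambda}.$$

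We may assume $a>0$. Since $a^2-a'^2\le2a\delta h$, the estimates (5) and (6) yield

$$\|y-y'\|\le\|y_t(x)-y_t(x')\|+\|y_t(x')-y'\|\le(1+\omega)h.$$

It follows that $\delta\le2+\omega$. Hence $\omega\le0.0004+0.016(2+\omega)$, and in particular $\omega\le1$.

For the midpoints $z=(x+y)/2$ and $z'=(x'+y')/2$, the parallelogram law gives

$$\|z-z'\|^2=\tfrac12h^2+\tfrac12\|y-y'\|^2-\tfrac14\delta^2h^2\le\big(1+\tfrac32\omega-\tfrac14\delta^2\big)h^2.$$

Moreover,

$$T_G(x)-T_G(x')=\Big(1-\frac{a^2}{32}\Big)(z-z')-\frac{a^2-a'^2}{32}\,z'.$$

Using $\sqrt{1+w}\le1+w/2$, $\|z'\|\le1$ and $a\le2$, we conclude that

$$\begin{aligned}
\frac{\|T_G(x)-T_G(x')\|}{h}&\le\Big(1-\frac{a^2}{32}\Big)\Big(1+\frac{3\omega}4-\frac{\delta^2}8\Big)+\frac{a\delta}{16}\\
&\le1-\frac{a^2}{32}+\frac{3\omega}4-\frac{7\delta^2}{64}+\frac{a\delta}{16}\\
&\le1-0.03a^2+0.07a\delta-0.1\delta^2\le1.
\end{aligned}$$

The last inequality holds because $0.07^2<4\cdot0.03\cdot0.1$. □

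## 4 Optimality of the Algorithm

In this section $H$ is infinite-dimensional. The next lemma uses two classical ideas: the resisting oracle of Nemirovski and Yudin [12], and the independent choice of derivatives at different stages, familiar from Runge–Kutta stability theory [3]. To handle discontinuous schemes, we compare a run with a slightly rotated copy of itself, which must use exactly the same coefficients.

**Lemma 4** *Let $C=B$ or $C=H$. Consider an explicit scheme defined on $\mathcal M$ for which every $T_G$ is $\rho$-Lipschitz. Let $G_0$ be admissible, $x\in C\setminus\mathbb Rf$ and $\eta>0$. Then there is an admissible $G$ with $\sup\|G-G_0\|\le\eta$ for which the following holds.*

*Let $y_1,\dots,y_n$ be the distinct points of $\Omega$ at which the run at $x$ evaluates $G$, in order of appearance, and put $v_i=G(y_i)$. Then $f,x,v_1,\dots,v_n$ are linearly independent. Write*

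$$y_i=c_ix+\sum_{j<i}a_{ij}v_j,\qquad T_G(x)=cx-\sum_{i}b_iv_i,\qquad \lambda_i=\Big(c_i^2+\sum_{j<i}a_{ij}^2\lambda_j^2\Big)^{1/2}.$$

*Then all the $\lambda_i$ are positive, and*

$$c^2+\sum_ib_i^2\lambda_i^2\le\rho^2. \tag{7}$$

*Proof* **Step 1** We arrange linear independence.

Suppose that an admissible $G_{i-1}$ and the points $y_1,\dots,y_{i-1}$ have been constructed. If the run for $G_{i-1}$ evaluates at no further point of $\Omega$, take $G=G_{i-1}$. Otherwise, let $y_i$ be the next such point.

Choose a ball of radius $2R_i$ about $y_i$ which lies in $\Omega$, misses the earlier points, and on which $G_{i-1}$ is strongly monotone. Take a unit vector $u_i$ orthogonal to $f,x,v_1,\dots,v_{i-1}$ and $G_{i-1}(y_i)$. Put

$$G_i=G_{i-1}+\epsilon_i\big(R_i-\|\cdot-y_i\|\big)_+u_i,\qquad v_i=G_i(y_i).$$

For small $\epsilon_i>0$, the mapping $G_i$ is admissible and $\epsilon_iR_i\le2^{-i}\eta$. The run is unchanged until it reaches $y_i$, and $v_i$ is independent of $f,x,v_1,\dots,v_{i-1}$.

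This process ends. Otherwise the uniform limit of the $G_i$ would belong to $\mathcal M$, and its run would pass through infinitely many points.

Evaluations outside $\Omega$ return zero, so the stated expansions follow from Lemma 1. Since $y_i\ne0$, induction gives $\lambda_i>0$.

**Step 2** We rotate the run.

Let $W=\operatorname{span}\{f,x,v_1,\dots,v_n\}$, and let $e_0,\dots,e_n$ be the standard basis of $\mathbb R^{n+1}$. Fix $\sigma,\nu>0$ with $\sigma^2+\nu^2<1$. Define a linear mapping $L:W\to\mathbb R^{n+1}$ recursively by

$$Lf=0,\qquad Lx=e_0,\qquad Lv_i=\sigma Ly_i+\nu\|Ly_i\|e_i.$$

Note that $Ly_i\perp e_i$. For small $\delta>0$, the operator $E=\delta^2L^*L/4$ on $W$ satisfies $0\le E\le I$. Take a linear isometry $V:W\to W^\perp$ and set

$$U=I-2E+2V(E-E^2)^{1/2}.$$

Since $(I-2E)^2+4(E-E^2)=I$, the mapping $U$ is an isometry. Since $4E^2+4(E-E^2)=4E$, we also have

$$\langle Uw-w,Uw'-w'\rangle=\delta^2\langle Lw,Lw'\rangle\qquad\forall w,w'\in W. \tag{8}$$

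In particular $Uf=f$, so $U$ maps $W\setminus\Omega$ into $H\setminus\Omega$.

By (8), the vectors $d_i=Uy_i-y_i$ and $w_i=Uv_i-v_i-\sigma d_i$ satisfy the hypotheses of Lemma 3 when $\delta$ is small. We obtain $\widetilde G\in\mathcal M$ with $\widetilde G(y)=G(y)$ and $\widetilde G(Uy)=UG(y)$ at every evaluation point $y$ of the run, including those outside $\Omega$. Lemma 1 gives

$$T_{\widetilde G}(x)=T_G(x),\qquad T_{\widetilde G}(Ux)=UT_G(x).$$

As $T_{\widetilde G}$ is $\rho$-Lipschitz, (8) implies $\|LT_G(x)\|\le\rho$. Finally, let $(\sigma,\nu)\to(0,1)$. By induction $Lv_i\to\lambda_ie_i$, and (7) follows. □

For $0<\tau\le1$, consider the condition

$$\|x-T_G(x)\|\ge\tau\,r_G(x)\qquad\forall G\in\mathcal M,\ \forall x\in C. \tag{9}$$

It says that approximate fixed points are approximate solutions. Algorithm 1 satisfies it with $\tau=1/5$.

**Theorem 2** *Let $H$ be infinite-dimensional and $C=B$. Consider a nonexpansive formulation of $\mathcal M$ satisfying (9). For every $\varepsilon\in(0,1/50]$, there are $G\in\mathcal M$ and $x\in B$ with $\varepsilon\le r_G(x)\le2\varepsilon$ at which the scheme makes at least $\tau/(25000\,\varepsilon^2)$ evaluations.*

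*Proof* **Step 1** The example.

Take orthonormal vectors $e,f$, and put

$$x=\frac{e+f}4,\qquad z=x+\frac e2-5\varepsilon f,\qquad \theta(y)=\langle f,y\rangle+\frac\varepsilon2\|y\|^2.$$

Let $\theta_0=\theta(x)-4\varepsilon\ge0.17$ and $\Omega=\{\theta>\theta_0\}$. Then $\|y\|\ge1/6$ on $\Omega$. Since $\|z\|^2\le5/8$ and $\theta(z)-\theta(x)\le-5\varepsilon+\varepsilon/4$, we have $z\in B\setminus\Omega$. Also $\|x-z\|\le1$ and $\langle x,z-x\rangle\ge1/10$.

Define

$$G_0(y)=\psi(\theta(y))(f+\varepsilon y),\qquad \psi(t)=\min\{\varepsilon,(t-\theta_0)_+/4\}.$$

This mapping is continuous. Off two spheres, its derivative is

$$\psi'(\theta(y))\langle q,\cdot\rangle q+\varepsilon\psi(\theta(y))I,\qquad q=f+\varepsilon y,\quad \|q\|^2=1+2\varepsilon\theta(y).$$

The derivative lies between $\varepsilon\psi(\theta(y))I$ and $I/2$, so $G_0$ is admissible.

Apply Lemma 4 with $\rho=1$ and $\eta=\varepsilon^2/6$. For $y\in\Omega$, the inequality $1\le6\|y\|$ gives

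$$\|G(y)\|\le7\varepsilon\|y\|,\qquad |\langle G(y),x-z\rangle|\le32\varepsilon^2\|y\|. \tag{10}$$

We have $G_0(x)=\varepsilon(f+\varepsilon x)$ and $\|f+\varepsilon x\|\ge1+\varepsilon/4$. Thus $\varepsilon\le\|G(x)\|\le2\varepsilon$. Since $x-G(x)\in B$, we get $r_G(x)=\|G(x)\|$.

**Step 2** The count.

Let $N\ge n$ be the number of evaluations. We may assume $N\varepsilon^2\le1/100$, since otherwise the assertion is clear. We claim that $\|y_i\|\le2\lambda_i$. If this holds for all $j<i$, then (10) and the Cauchy–Schwarz inequality give

$$\|y_i\|\le|c_i|+14\varepsilon\sum_{j<i}|a_{ij}|\lambda_j\le\sqrt{1+196N\varepsilon^2}\,\lambda_i\le2\lambda_i.$$

Put $\kappa=1-c$ and $\beta=\sum_i|b_i|\lambda_i$. By (7), $\kappa\ge0$ and $\beta^2\le N(1-c^2)\le2N\kappa$. The point $z$ is fixed by the nonexpansive mapping $T_G$. Therefore

$$0\le\langle x-T_G(x),x-z\rangle=\kappa\langle x,x-z\rangle+\sum_ib_i\langle v_i,x-z\rangle\le-\frac\kappa{10}+64\varepsilon^2\beta.$$

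It follows that $\kappa\le640\varepsilon^2\beta$, and then $\beta\le1280N\varepsilon^2$. Using (9), we obtain

$$\tau\varepsilon\le\|x-T_G(x)\|\le\kappa\|x\|+14\varepsilon\beta\le19\varepsilon\beta\le25000N\varepsilon^3.\qquad\square$$

The next two theorems show that neither the boundedness of $C$ nor, on the whole space, any finite number of extra evaluations can be traded for the other.

**Theorem 3** *If $C=H$ is infinite-dimensional, then $\mathcal M$ has no nonexpansive formulation.*

*Proof* Suppose that one exists. Fix a unit vector $e$, and let $P$ be the projection onto $H'=e^\perp$. If $G$ belongs to the class $\mathcal M$ of $H'$, then $G\circ P$ belongs to that of $H$, and its zero set contains a line $z+\mathbb Re$. Hence

$$\|T_{G\circ P}(w)-z-te\|^2\le\|w-z-te\|^2\qquad\forall t\in\mathbb R,$$

which forces $T_{G\circ P}(w)-w\in H'$. So $T'_G(x)=T_{G\circ P}(x+e)-e$ is a nonexpansive self-mapping of $H'$ whose fixed points are the zeros of $G$.

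The mapping $T'_G$ comes from an explicit scheme on $H'$. Indeed, one simulates the original run while storing the projections of its vectors onto $H'$. Their $e$-components, and hence their Gram matrices, are determined recursively.

Every vector of the original run is a multiple of $x+e$ plus a combination of values of $G$. The output has $e$-component $1$. Thus $x-T'_G(x)$ is a combination of the values of $G$ obtained in the run.

Apply Lemma 4 in $H'$ with $\Omega=H'\setminus\{0\}$, $G_0=I/2$, $\eta=1/4$ and orthonormal $x,f$. Linear independence gives $c=1$. By (7), all the $b_i$ vanish. So $T'_G(x)=x$, although $\|G(x)\|\ge1/4$, a contradiction. □

For $C=H$, call a scheme *anchor-free* if every evaluation point, and the output, equals $x$ plus a combination of previously obtained values of $G$. Extragradient steps and explicit Runge–Kutta steps are examples.

**Theorem 4** *Let $C=H$ be infinite-dimensional. Suppose that an anchor-free scheme makes at most $N$ evaluations and satisfies (9), and that $T_G$ is $\rho$-Lipschitz for all $G\in\mathcal M$. Then*

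$$\rho^2\ge1+\frac{\tau^2}{N}. \tag{11}$$

*Proof* Apply Lemma 4 with $\Omega=H\setminus\{0\}$ and the admissible mapping $G_0(y)=y/(2\sqrt{1+\|y\|^2})$. Here $c=c_i=1$, so $\lambda_i\ge1$ and $\sum_i b_i^2\le\rho^2-1$. Therefore

$$\tau\big(\|G_0(x)\|-\eta\big)\le\Big\|\sum_ib_iv_i\Big\|\le\big(\tfrac12+\eta\big)\sqrt{N(\rho^2-1)}.$$

Now let $\eta\to0$ and $\|x\|\to\infty$. □

*Remark 2* The constant in (11) is asymptotically exact. For $0<t\le1$, the mapping $T_G=(I-\frac tNG)^N$ has $\rho^2\le(1+t^2/N^2)^N\le e^{t^2/N}$. Its $k$th intermediate point lies within $((1+t/N)^k-1)\|G(x)\|$ of $x$. Summing over $k$ gives

$$\|x-T_G(x)-tG(x)\|\le(e^t-1-t)\|G(x)\|.$$

Thus (9) holds with $\tau=1+2t-e^t$, and $\rho^2-1\le(1+O(t))\tau^2/N$ as $t\to0$, uniformly in $N$.

## 5 The Pseudomonotone Case

If $T$ is nonexpansive, then $I-T$ is monotone and $2$-Lipschitz. The next theorem rules out this weaker property too. It assumes neither (9) nor any bound on the number of evaluations.

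**Theorem 5** *Let $\dim H\ge2$, let $C=B$ or $C=H$, and let $\ell>0$. There is no explicit scheme defined on $\mathcal P$ such that, for every $G\in\mathcal P$, the mapping $I-T_G$ is monotone and $\ell$-Lipschitz on $C$ with zero set $\mathrm{Sol}(C,G)$. In particular, $\mathcal P$ has no nonexpansive formulation.*

*Proof* Suppose that such a scheme exists. For $s\in[1/4,1]$ and $0<\varepsilon\le\varepsilon_0=1/32$, put

$$G_{s,\varepsilon}=\varepsilon(I-P_{B_s}).$$

Let $u$ be a unit vector and $0<t\le1$. By Lemma 1, the run for $G_{s,\varepsilon}$ at $tu$ stays on the line $\mathbb Ru$, and

$$tu-T_{G_{s,\varepsilon}}(tu)=m(t,s,\varepsilon)\,u,$$

where $m$ does not depend on $u$. Monotonicity, applied to $tu$ and $0$, gives $m\ge0$. Moreover, $m=0$ exactly when $t\le s$. Write $\varphi_\varepsilon(s)=m(1,s,\varepsilon)$, so that $\varphi_\varepsilon(1)=0$.

**Step 1** The number $\varphi_\varepsilon(1/4)$ stays away from zero as $\varepsilon\to0$.

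Take unit vectors with $\langle u,u'\rangle=4/5$. For $y\ne0$, put

$$g(y)=\varepsilon_0-(\varepsilon_0-\varepsilon)\min\Big\{1,\tfrac53\operatorname{dist}\big(y/\|y\|,\mathbb Ru\big)\Big\}.$$

Let $G=g\cdot(I-P_{B_{1/4}})$, with $G(0)=0$. Since $\big\|y/\|y\|-y'/\|y'\|\big\|\le2\|y-y'\|/\|y\|$, the Lipschitz constant of $G$ is at most $\varepsilon_0(1+10/3)<1$. So $G\in\mathcal P$ by Lemma 2.

The mapping $G$ equals $G_{1/4,\varepsilon_0}$ on $\mathbb Ru$ and $G_{1/4,\varepsilon}$ on $\mathbb Ru'$. Put $m_0=m(1/2,1/4,\varepsilon_0)>0$. Monotonicity of $I-T_G$ at $u'$ and $u/2$ gives

$$0\le\big\langle\varphi_\varepsilon(1/4)u'-m_0u,\ u'-u/2\big\rangle=\tfrac35\varphi_\varepsilon(1/4)-\tfrac3{10}m_0.$$

Hence

$$\varphi_\varepsilon(1/4)\ge m_0/2\qquad\forall\varepsilon\in(0,\varepsilon_0]. \tag{12}$$

**Step 2** The function $\varphi_\varepsilon$ is continuous on $[1/4,1]$.

For $s<s'$, take unit vectors with $\langle u,u'\rangle=s/s'$. Let $K$ be the closed convex hull of $B_s\cup\{\pm s'u'\}$. It lies both in $B_{s'}$ and in the slab $\{|\langle\cdot,u\rangle|\le s\}$. Therefore $\varepsilon(I-P_K)\in\mathcal P$ equals $G_{s,\varepsilon}$ on $\mathbb Ru$ and $G_{s',\varepsilon}$ on $\mathbb Ru'$. It follows that

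$$|\varphi_\varepsilon(s)-\varphi_\varepsilon(s')|\le\|\varphi_\varepsilon(s)u-\varphi_\varepsilon(s')u'\|\le\ell\|u-u'\|=\ell\sqrt{2-2s/s'}.$$

**Step 3** For each $s\in[1/4,1)$ and all sufficiently small $h>0$,

$$|\varphi_\varepsilon(s+h)-\varphi_\varepsilon(s)|\le32\ell\varepsilon h. \tag{13}$$

Fix a unit vector $u$. Let $Q\subset\mathbb Ru$ be the set of evaluation points of norm greater than $s$ in the run for $G_{s,\varepsilon}$ at $u$. This set is finite. So for small $h$ we have $s+h\le1$, and all points of $Q$ have norm at least $s+2h$.

Put $\delta=4\varepsilon h\le h$. Take a unit vector $u'$ making an acute angle with $u$ whose sine is $4\delta$. Then $\|u-u'\|\le8\delta$, and every point of $Q$ is at distance at least $\delta$ from $\mathbb Ru'\cup B_{s+h}$. The function

$$\psi(y)=\big(1-\operatorname{dist}(y,Q)/\delta\big)_+,$$

taken to be zero if $Q$ is empty, therefore vanishes on $\mathbb Ru'\cup B_{s+h}$. Set

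$$G(y)=G_{s+h,\varepsilon}(y)+4\varepsilon h\,\psi(y)P_{B_{1/4}}(y).$$

Its Lipschitz constant is at most $\varepsilon+1/4+4\varepsilon h<1$, and Lemma 2 with $K=B_{s+h}$ shows that $G\in\mathcal P$.

The mapping $G$ agrees with $G_{s+h,\varepsilon}$ on $\mathbb Ru'$. It agrees with $G_{s,\varepsilon}$ on $Q\cup B_s$, which contains all evaluation points of the run at $u$. By Lemma 1, $I-T_G$ takes the values $\varphi_\varepsilon(s)u$ at $u$ and $\varphi_\varepsilon(s+h)u'$ at $u'$. Its Lipschitz continuity gives (13).

**Step 4** Conclusion.

A continuous function on an interval whose right Dini derivatives are everywhere bounded in absolute value by a constant is Lipschitz with that constant. Steps 2 and 3, with $\varphi_\varepsilon(1)=0$, thus give $\varphi_\varepsilon(1/4)\le24\ell\varepsilon$. This contradicts (12) for small $\varepsilon$. □

*Remark 3* Like the mapping in [1, Example 2], all the mappings in this proof are pointwise positive multiples of monotone ones. For $H=\mathbb R^2$, they satisfy every assumption made on $G$ in [1].

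*Remark 4* The class $\mathcal P$ still has no nonexpansive formulation if the scheme is given finitely many further fixed vectors, provided their orthogonal complement $H'$ has dimension at least two.

Indeed, let $P$ project onto $H'$. By the simulation used in Theorem 3, $x\mapsto PT_{G\circ P}(x)$ would be a nonexpansive explicit scheme on $C\cap H'$ fixing all solutions. If $PT_{G\circ P}(x)=x$, comparison of distances to a solution in $H'$ gives $T_{G\circ P}(x)=x$. So there are no other fixed points, contrary to Theorem 5.

A dense sequence of fixed vectors changes the answer. We use Minty's lemma [11] in its pseudomonotone form [5]: if $G$ is continuous and pseudomonotone on $C$, then $x\in C$ is a solution if and only if $\langle G(y),y-x\rangle\ge0$ for all $y\in C$. We also use the fact that, for a continuous convex function $\Phi$, the mapping

$$\operatorname{prox}_\Phi(x)=\operatorname*{argmin}_y\Big\{\Phi(y)+\tfrac12\|y-x\|^2\Big\}$$

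is firmly nonexpansive, and its fixed points are the minimizers of $\Phi$ [2].

**Theorem 6** *Let $\{q_j\}_{j\ge1}$ be a dense sequence in $C$, and allow a scheme to append the vectors $q_j$ to its list. There is such a scheme with the following property. For every continuous pseudomonotone $G:C\to H$ with $\mathrm{Sol}(C,G)\ne\emptyset$, it stops at every $x\in C$, and $T_G$ is firmly nonexpansive with fixed-point set $\mathrm{Sol}(C,G)$.*

*Proof* Put $H_j=\{y:\langle G(q_j),y-q_j\rangle\le0\}$ and $Z=\bigcap_jH_j$. By Minty's lemma and density, $\mathrm{Sol}(C,G)=C\cap Z$. Define

$$\phi_j(y)=\frac{\operatorname{dist}(y,H_j)^2}{j(1+\|q_j\|^2)},\qquad \Phi_n=\max_{j\le n}\phi_j,\qquad \Phi=\sup_j\phi_j.$$

Since $q_j\in H_j$, we have

$$\phi_j(y)\le(1+\|y\|^2)/j. \tag{14}$$

Thus $\Phi$ is continuous, convex and nonnegative, with zero set $Z$. It suffices to evaluate $p=\operatorname{prox}_\Phi(x)$ for $x\in C$.

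If $r_G(x)=0$, return $x$. Otherwise compute $p_n=\operatorname{prox}_{\Phi_n}(x)$ for $n=1,2,\dots$, and return the first $p_n$ with

$$\Phi_n(p_n)>(1+\|p_n\|^2)/n. \tag{15}$$

Each $p_n$ lies in $x+\operatorname{span}\{G(q_1),\dots,G(q_n)\}$, with coefficients determined by the inner products of $x$, the $q_j$ and the $G(q_j)$ for $j\le n$. So these operations are allowed.

If (15) holds, then $\Phi(p_n)=\Phi_n(p_n)$ by (14). As $\Phi\ge\Phi_n$, this gives $p_n=p$.

It remains to prove termination. Since $0\le\Phi\le\operatorname{dist}(\cdot,Z)^2$, we have $\partial\Phi=\{0\}$ on $Z$. Thus $p\in Z$ would imply $x=p\in Z$, which is excluded. Hence $\Phi(p)>(1+\|p\|^2)/n$ for large $n$. For such $n$, (14) and continuity show that $\Phi=\Phi_n$ near $p$. By convexity $p_n=p$, and (15) holds. □

## 6 Applications

We return to the bilevel problem. The two constructions give the following exact reformulation.

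**Corollary 1** *Suppose that $\mathrm{Sol}(C,G)\ne\emptyset$ and that one of the following holds:*

- (i) *$C$ lies in a known ball centered at a point of $C$, and $G$ is monotone on $C$ with a known Lipschitz constant;*
- (ii) *a dense sequence in $C$ is given, and $G$ is continuous and pseudomonotone on $C$.*

*Then (1) is the variational inequality for $F$ over the fixed-point set of a nonexpansive mapping $S:H\to H$, each value of which requires finitely many evaluations of $G$.*

*Proof* Take $S=T_G\circ P_C$, with $T_G$ from Theorem 1 (after rescaling) or from Theorem 6. Every solution is fixed by $S$. Conversely, if $S(x)=x$ and $z$ is a solution, then

$$\|x-z\|^2\le\|P_C(x)-z\|^2\le\|x-z\|^2-\|x-P_C(x)\|^2.$$

So $x\in C$ and $T_G(x)=x$. □

Results that require exact nonexpansiveness, such as those of [9, 16], therefore apply to $S$ without an analysis of inner errors. We do not claim that this gives a faster method than the one in [1].

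The results above leave two questions open. The first is whether the order $r^{-2}$ in Theorem 2 can be lowered when (9) is dropped. The second is whether, in a nonseparable space, some coordinate-dependent rule with finitely many evaluations gives a nonexpansive formulation of $\mathcal P$.
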